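# On the generic smooth stability of quadratic penalty embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gómez Bofill proved that the quadratic penalty embedding of a nonlinear program is generically regular in the sense of Jongen, Jonker and Twilt, which is a condition on single critical points. We prove a global statement. For an open and dense set of smooth programs the embedding is smoothly stable: every nearby smooth one-parametric problem, whether or not it is an embedding, arises from it by smooth changes of the variables, the parameter and the objective values. On compact subintervals of $(0,1)$ this holds for all admissible constants of the embedding. On $[0,1]$ it holds exactly under two explicit conditions on these constants. We also characterize the stable embeddings. Under the same conditions, almost every perturbation of smooth data that is cubic in the objective and affine in the constraints gives a stable embedding. In general neither degree can be lowered.

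## 1 Introduction.

A sequential method of constrained optimization can be studied by replacing its subproblems with a one-parametric problem, called an embedding, and following curves of critical points [12]. This approach rests on the theorem of Jongen, Jonker and Twilt [15] that a generic one-parametric problem has only five types of generalized critical points (JJT-regularity). Rückmann and Tammer [17] obtained this regularity by linear-quadratic perturbations.

Embeddings form a thin subset of all one-parametric problems, so genericity must be proved again for each of them. Gómez Bofill [10] did this for the quadratic penalty embedding, which goes back to [8]. Analogous results followed for an interior embedding [11] and for multiplier embeddings [4, 5].

These results describe one critical point at a time. A JJT-regular problem may have several singularities at one parameter value, or two global minimizers on a whole parameter interval. A small perturbation then changes its global structure.

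For a single optimization problem, global stability up to homeomorphisms was characterized by Guddat, Jongen and Weber [13, 16]. Generic paths of functions on a closed manifold were described by Cerf [6]; see [3] for manifolds with boundary. Local classifications for constrained families are given in [7, 14]. In all these works the whole problem may be perturbed. We know of no global stability theorem for an embedding.

Consider the program
$$\min\{f(x)\mid x\in\mathbb R^n,\ c_i(x)=0,\ i\in I,\ \ c_j(x)\ge 0,\ j\in J\},$$
where $n\ge1$, $I=\{1,\dots,m\}$, $J=\{m+1,\dots,q\}$ and $q=m+s$. The embedding of [10] has the variables $y=(x,z)\in\mathbb R^N$, $N=n+q$. With the origin at the centre of its compactification ball, it reads
$$\min\{F(y,t)\mid G_i(y,t)=0,\ i\in I,\ \ G_j(y,t)\ge0,\ j\in J\cup\{0\}\},$$
where
$$\begin{aligned}
F&=tf(x)+(1-t)\|x-x^0\|^2+\|z-a\|^2,\\
G_k&=tc_k(x)+(1-t)z_k\quad(1\le k\le q),\qquad G_0=p-\|y\|^2 .
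\end{aligned}\tag{1}$$
The constants $y^0=(x^0,a)$ and $p$ are fixed and satisfy
$$\|y^0\|^2<p,\qquad a_j>0\quad(j\in J).\tag{2}$$
In [10] one has $a_i=0$ for $i\in I$; we allow arbitrary values. We denote the problem (1) by $\Phi(f,c)$.

Our purpose is to determine when $\Phi(f,c)$ is generically stable among *all* smooth one-parametric problems. A stable embedding has every dense property of such problems that is invariant under changes of coordinates. JJT-regularity is one of these properties. The main difficulty is that the data depend on $x$ alone, so that different critical points cannot always be perturbed independently.

We assume familiarity with generalized critical (g.c.) points, the linear independence constraint qualification (LICQ) and the strong topologies; see [12, 15]. Section 2 states the result and reduces it to five claims. Section 3 proves them. Section 4 gives examples showing that the result is sharp.

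Smooth means $C^\infty$. For an index set $K$, $d_K$ is the corresponding subvector of $d$. "Almost all" refers to Lebesgue measure.

## 2 Genericity result.

Fix $S=[t_0,t_1]$ with $0\le t_0<t_1\le1$. A *problem* is any tuple $Q=(F,G_0,\dots,G_q)$ of $C^3$ functions on $\mathbb R^{N+1}$, where $I$ indexes the equalities. Let $Z(Q)$ be the set of feasible $(y,t)$ with $t\in S$.

At a feasible point with active set $K\supset I$, put $K_+=K\setminus I$ and $u=G_K$. If LICQ holds, we choose linear functions $\xi$ of $y$ such that $(\xi,u,t)$ are local coordinates, and we write partial derivatives as subscripts. The point is then a g.c. point if and only if $F_\xi=0$, and its multipliers are the $F_{u_k}$. In these terms the types of [15] are as follows.

**Definition 1**

*A g.c. point satisfying LICQ is of*

- *Type 1 if $F_{\xi\xi}$ is nonsingular and $F_{u_j}\ne0$ for all $j\in K_+$;*
- *Type 2 if $F_{\xi\xi}$ is nonsingular, $F_{u_j}=0$ for exactly one $j\in K_+$, and the Jacobians of $(F_\xi,F_{u_j})$ with respect to $(\xi,u_j)$ and to $(\xi,t)$ are nonsingular;*
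- *Type 3 if $F_{u_j}\ne0$ for all $j\in K_+$, and $\ker F_{\xi\xi}$ is spanned by a vector $e$ with $F_{\xi t}e\ne0$ and $F_{\xi\xi\xi}[e,e,e]\ne0$.*

*A point violating LICQ is of Type 4 if the total differentials $dG_k$, $k\in K$, are independent, $dt=\sum_{k\in K}\delta_k\,dG_k$ with $\delta_j\neq0$ for $j\in K_+$, the Hessian $\mathcal H$ of $t$ on $\{G_K=0\}$ is nonsingular, and $\mathcal H^{-1}(dF,dF)\ne0$.*

At a point of Type 4 we use coordinates $(\xi,u,\eta)$ with $\eta=F$. There $t_\xi=0$, $t_\eta=0$ and $t_{u_k}=\delta_k$. By Cramer's rule, the last two conditions say that the Hessians of $t$ with respect to $(\xi,\eta)$ and to $\xi$ are nonsingular.

Type 5 requires $N+1$ active constraints and cannot occur, since $q+1\le N$.

A g.c. point that is not of Type 1 is *degenerate*. A point of Type 1 continues to a curve of g.c. points with objective value $\gamma(t)$, and we call $\gamma'(t)$ its *slope*. A *tie* is an unordered pair of distinct g.c. points with the same $t$ and the same value of $F$. An *event* is a degenerate point or a tie. The next notion is modelled on Cerf's generic paths [6].

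**Definition 2**

*A problem $Q$ is excellent on $S$, written $Q\in\mathcal E|_S$, if $Z(Q)$ is compact and the following hold for $t\in S$.*

1. *Every g.c. point is of Type 1, 2, 3 or 4.*
2. *There is at most one event for each $t$, and none for $t_0$ and $t_1$.*
3. *The two points of a tie, which are of Type 1 by condition 2, have different slopes.*

**Definition 3**

*Smooth problems $Q,Q'$ are equivalent on $S$ if there are smooth diffeomorphisms*
$$\chi(y,t)=(\varphi(y,t),\tau(t))\ \text{ of }\mathbb R^N\times S,\qquad (\eta,t)\mapsto(\psi(\eta,t),\tau(t))\ \text{ of }\mathbb R\times S,$$
*with $\tau'>0$, $\psi_\eta>0$ and $\chi(Z(Q))=Z(Q')$, such that near $Z(Q)$:*

- *$G'_I\circ\chi=\Lambda G_I$ for a smooth invertible matrix $\Lambda$;*
- *on $\{G_I=0\}$ we have $F'\circ\chi=\psi(F,t)$ and $G'_j\circ\chi=\Lambda_jG_j$ with smooth $\Lambda_j>0$, for $j\in J\cup\{0\}$.*

*A smooth problem is stable on $S$ if it is equivalent to every smooth problem in one of its strong $C^3$-neighbourhoods.*

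The constraints are transformed here as in [14]. Equivalence preserves excellence. Indeed, if one of the problems is excellent, then $\{G_I=0\}$ is a manifold near $Z(Q)$, and Definitions 1 and 2 refer only to restrictions to this manifold. By the chain rule, an equivalence preserves g.c. points and ties, multiplies the quantities required to be nonzero in Definition 1 by nonzero factors, and replaces a slope $\pi$ by $(\psi_\eta\pi+\psi_t)/\tau'$.

Two conditions govern the ends of $[0,1]$. For $K\subset J$ put $\varrho_K=(\|x^0\|^2+\|a_{J\setminus K}\|^2)^{1/2}$.

**(A)** $x^0\ne0$, and the $2^{s+1}$ numbers $\|a_K\|^2$ and $\|a_K\|^2+(\sqrt p-\varrho_K)^2$, $K\subset J$, are pairwise distinct.

**(B)** $a\ne0$, or $m=0$, or $m>n$.

For each $p$, both hold for almost all $y^0$ satisfying (2). Condition (B) is automatic if $s\ge1$. Condition (A) holds, for instance, if $x^0\ne0$, $a_j=2^j$ for $j\in J$, and $p>4\|y^0\|^2$.

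**Theorem 1**

*Assume (2), and let $\mathcal O=\Phi^{-1}(\mathcal E|_S)\subset C^3(\mathbb R^n,\mathbb R^{q+1})$.*

*(a) $\mathcal O$ is open in the strong $C^3$ topology.*

*(b) For smooth data, $\Phi(f,c)$ is stable on $S$ if and only if $(f,c)\in\mathcal O$.*

*(c) Let $3\le l\le\infty$. The smooth data in $\mathcal O$ are dense in $C^l(\mathbb R^n,\mathbb R^{q+1})$, with the strong topology, if and only if*
$$\text{(A) holds in case }t_0=0,\quad\text{and (B) holds in case }t_1=1.\tag{3}$$

The theorem of [10] is the genericity of condition 1 of Definition 2 on $[0,1]$. Its proof uses $x^0\ne0$ and $a\ne0$. Under these two assumptions our proof gives all of Definition 2, except for possible ties at $t=0$, which do not depend on the data.

**Corollary 1**

*Assume (2) and (3).*

*(i) Let $\mathcal G$ be any class of smooth problems that is dense in the strong $C^3$ topology and closed under equivalence on $S$. Then $\Phi(f,c)\in\mathcal G$ for all smooth $(f,c)$ in the open and dense set $\mathcal O$, which does not depend on $\mathcal G$.*

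*(ii) For $(f,c)\in\mathcal O$ the embedding has at most two global minimizers for each $t\in S$, and at most one for all but finitely many $t\in S$.*

*(iii) Consider polynomial data with $\deg f\le d_0$ and $\deg c_k\le d_k$, where $d_0\ge3$ and $d_k\ge1$. Outside an algebraic hypersurface their embeddings are stable on $S$ and form finitely many equivalence classes.*

Density comes from a perturbation result. Let $\Omega$ be the space of pairs $\omega$ consisting of a polynomial of degree at most three on $\mathbb R^n$ and an affine map $\mathbb R^n\to\mathbb R^q$.

**Proposition 1**

*Assume (2) and (3), and let $(\bar f,\bar c)$ be of class $C^3$. Then $\Phi((\bar f,\bar c)+\omega)\in\mathcal E|_S$ for almost all $\omega\in\Omega$.*

The values $t=0$ and $t=1$ are treated in Lemmas 2 and 3. For $0<t<1$ the proposition follows from three claims about $\Phi((\bar f,\bar c)+\omega)$, which need only (2).

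**Claim 1** *For almost all $\omega$, every g.c. point with $0<t<1$ is of Type 1, 2, 3 or 4.*

**Claim 2** *For almost all $\omega$, the two points of every tie with $0<t<1$ have different $x$-components.*

**Claim 3** *For almost all $\omega$, conditions 2 and 3 of Definition 2 hold for all $t\in S\cap(0,1)$.*

Openness and stability follow from two claims about general problems.

**Claim 4** *Let $Q\in\mathcal E|_S$, and let $\mathbb B$ be a closed ball containing $Z(Q)$ in its interior. Then $Q$ has finitely many events on $S$. Moreover, there is $\varepsilon>0$ such that every $Q'$ with $Z(Q')\subset\mathbb B$ and $\|Q'-Q\|_{C^3(\mathbb B)}<\varepsilon$ belongs to $\mathcal E|_S$.*

**Claim 5** *Let $Q,Q'$ be smooth. If all $Q_\theta=(1-\theta)Q+\theta Q'$, $0\le\theta\le1$, belong to $\mathcal E|_S$ and the sets $Z(Q_\theta)$ lie in a common ball, then $Q$ and $Q'$ are equivalent on $S$.*

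*Proof of Theorem 1.* Let $\mathbb B$ contain $\{\|y\|^2\le p+1\}\times S$ in its interior. The map $\Phi$ is continuous into $C^3(\mathbb B)$, so Claim 4 gives (a).

Let $Q=\Phi(f,c)$ be smooth and excellent. The problems $Q'$ with $|G_0'-G_0|<1$ everywhere and $\|Q'-Q\|_{C^3(\mathbb B)}<\varepsilon$ form a convex strong neighbourhood of $Q$, and they satisfy $Z(Q')\subset\mathbb B$. By Claims 4 and 5, $Q$ is stable.

Conversely, let $Q=\Phi(f,c)$ be stable. Move $y^0$ slightly so that (2), (A) and (B) hold, and apply Proposition 1 with a small $\omega$. This gives an excellent problem $\tilde Q$. Multiply $\tilde Q-Q$ by a fixed compactly supported cut-off function equal to 1 on $\mathbb B$, and add the product to $Q$. The resulting problem is arbitrarily close to $Q$ in the strong $C^\infty$ topology. It is excellent, because $G_0$ is unchanged. Since $Q$ is equivalent to it, $Q$ is excellent. This proves (b).

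Under (3), approximate given data by smooth data. Then add a small $\omega$ from Proposition 1, cut off outside a neighbourhood of $\{\|x\|^2\le p\}$. This proves density. If $t_0=0$ and (A) fails, then $\mathcal O$ is empty by Lemma 2. If $t_1=1$ and (B) fails, then $\mathcal O$ misses a nonempty open set by Example 3. $\Box$

*Proof of Corollary 1.* The equivalence class of a stable problem contains a neighbourhood of that problem and so meets $\mathcal G$. This gives (i). Part (ii) follows from Definition 2 and Claim 4.

In (iii), excellence is a semialgebraic condition on the coefficients, by the Tarski–Seidenberg theorem. It fails only on a null set, by Proposition 1 and Fubini's theorem, and a semialgebraic null set lies in a hypersurface. The set of coefficients with excellent embedding has finitely many components [2], and the equivalence class is locally constant on it. $\Box$

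As in [10, 17], we use the Parametrized Sard Theorem [1], in the following form.

> Let $X$ be a manifold, and let $\Psi$ be a $C^1$ map on an open subset of $X\times\Omega$. Suppose that $\Psi$ is transversal to a submanifold $\mathcal M$ with $\operatorname{codim}\mathcal M\ge\dim X$. Then $\Psi(\cdot,\omega)$ is transversal to $\mathcal M$ for almost all $\omega$. In particular it misses $\mathcal M$ if $\operatorname{codim}\mathcal M>\dim X$.

Claim 1 is essentially the result of [10], and its proof follows the scheme used there. We include the proof because we need a refinement, and because the Hessian block $2(1+\mu)\mathrm{Id}$ below, written as $2\,\mathrm{Id}$ in [10], can vanish. Claims 2 and 3 are the new transversality statements. Claim 5 adapts the homotopy method of Thom and Mather (see [9]) to moving constraints.

## 3 Proof of the claims

We write $(f,c)=(\bar f,\bar c)+\omega$. A direction in $\Omega$ is denoted by $(\dot f,\dot c)$, and a dot denotes the derivative in that direction. Put
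$$L=\alpha F-\sum_{k=1}^q\lambda_kG_k-\mu G_0,\qquad \lambda=(\lambda_1,\dots,\lambda_q),\qquad\lambda_0:=\mu .$$
Then
$$\nabla_xL=t(\alpha\nabla f-Dc^T\lambda)+2\alpha(1-t)(x-x^0)+2\mu x,\tag{4}$$
$$\nabla_zL=2(\alpha+\mu)z-2\alpha a-(1-t)\lambda.\tag{5}$$

For $t<1$ the gradients of $G_1,\dots,G_q$ are independent. Hence a g.c. point has unique multipliers that vanish off the active set, satisfy $\nabla_yL=0$, and are normalized as follows: $\alpha=1$ if LICQ holds, and $(\alpha,\mu)=(0,1)$ otherwise. In the second case $\lambda\ne0$, since otherwise $y=0$ and $G_0$ would be inactive. By (2) and (5),
$$\alpha=1,\ \mu=-1\quad\Longrightarrow\quad\lambda_j\ne0\ \text{ for all }j\in J.\tag{6}$$

For $\alpha=1$ and $K\subset\{0,\dots,q\}$, let $M_K$ be the Hessian of $L$ with respect to $(y,\lambda_K)$. It acts on vectors $\nu=(x',z',\lambda',\mu')$ whose multiplier components vanish off $K$. The components of $M_K\nu$ are
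$$D_x^2L\,x'-tDc^T\lambda'+2\mu'x,\qquad 2(1+\mu)z'-(1-t)\lambda'+2\mu'z,\qquad -D_yG_K\,(x',z').\tag{7}$$

**Proof of Claim 1:**

*Step 1: LICQ holds.* Put $\alpha=1$ and
$$X=\{(y,\lambda,\mu,t)\mid 0<t<1,\ \nabla_zL=0\}.$$
This is a manifold of dimension $n+q+2$ with coordinates $(y,\mu,t)$. Where $\mu\ne-1$, we may also use the coordinates $(x,\lambda,\mu,t)$.

Fix index sets $K\supset I$, $K_0\subset K_+$ and $K\setminus K_0\subset K'\subset K$. On the open subset of $X\times\Omega$ where the $\nabla_yG_k$, $k\in K$, are independent, consider the $n+q+1+|K_0|$ equations
$$\nabla_xL=0,\qquad G_K=0,\qquad\lambda_k=0\quad(k\notin K\text{ or }k\in K_0).\tag{8}$$

We show that their differentials are independent at every solution, and remain so if the equations $x=0$ are adjoined. Linear $\dot f$ and constant $\dot c$ change $\nabla_xL,G_1,\dots,G_q$ arbitrarily and do not affect the other equations. So only $G_0$, the $\lambda_k$ and $x$ need to be considered.

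If $\mu=-1$, then by (6) no equation $\lambda_k=0$ occurs, and independence is clear because $y\ne0$ on $\{G_0=0\}$. Let $\mu\ne-1$ and $G_0=0$. It suffices to find one of the coordinates $(x,\lambda,\mu)$ that is nonzero at the point and with respect to which $G_0$ has a nonzero derivative.

- If $x\ne0$, take a nonzero component of $x$.
- If $x=0$ and $\mu\ne0$, take $\mu$, since $\partial G_0/\partial\mu=2p/(1+\mu)$.
- If $x=0$ and $\mu=0$, then $\|z\|^2=p>\|a\|^2$, so $|z_k|>|a_k|$ for some $k$. Then $\lambda_k\neq0$ and $\partial G_0/\partial\lambda_k=-(1-t)z_k\ne0$.

Next, at a solution of (8),
$$\nu\in\ker M_{K'},\ x'=0\quad\Longrightarrow\quad\nu=0.\tag{9}$$
To see this, multiply the second component of (7) by $z'$ and use the third. This gives $(1+\mu)\|z'\|^2=0$. If $\mu=-1$, then $K'\supset\{1,\dots,q\}$ by (6), and the third component gives $z'=0$ directly. So $z'=0$ in both cases, and the independence of the gradients gives $\nu=0$.

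The symmetric matrices of corank $r$ form a manifold of codimension $r(r+1)/2$. Its normal space at a matrix is identified with the quadratic forms on the kernel. A quadratic form $\dot f$ centred at $x$ leaves (8) unchanged and adds an arbitrary symmetric matrix to $D^2_xL$. By (9), it induces an arbitrary quadratic form on $\ker M_{K'}$. Thus (8), with or without $x=0$, together with the condition $\operatorname{corank}M_{K'}=r$, is a transversal system.

Put $d=|K_0|+r(r+1)/2$. By Sard's theorem, the following hold for almost all $\omega$ and all choices of the index sets. There is no solution with $d\ge2$. Every solution with $d=1$ has $x\ne0$ and is transversal for fixed $\omega$.

Now take a g.c. point with active set $K$, and let $K_0$ index its vanishing multipliers in $K_+$. Recall that $M_K$ and $F_{\xi\xi}$ have the same corank, and that along the critical set their determinants differ by a nonvanishing factor. Three cases remain.

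- $K_0=\emptyset$ and $M_K$ is nonsingular. This is Type 1.
- $K_0=\{j\}$. Then $M_K$ and $M_{K\setminus\{j\}}$ are nonsingular. Transversality says that $(F_\xi,F_{u_j})$ has a nonsingular Jacobian in $(\xi,t)$. This is Type 2.
- $K_0=\emptyset$ and $M_K$ has corank one. Transversality says that $(F_\xi,\det F_{\xi\xi})$ has a nonsingular Jacobian in $(\xi,t)$. This is Type 3.

*Step 2: LICQ fails.* Here $(\alpha,\mu)=(0,1)$, $\lambda=2z/(1-t)\ne0$ and $0\in K$. The point $(y,t)$ solves the square system
$$\nabla_xL=0,\qquad G_K=0,\qquad z_k=0\quad(k\notin K).\tag{10}$$
Since $\lambda\ne0$, affine $\dot c$ change $\nabla_xL,G_1,\dots,G_q$ arbitrarily. Since $z\ne0$, the differentials of $G_0$ and of the vanishing $z_k$ are independent. So, for almost all $\omega$, all solutions of (10) are regular, and none satisfies an additional equation $z_j=0$ with $j\in K\cap J$.

Regularity implies that the $dG_k$, $k\in K$, are independent. Hence $\sum_{k\in K}\lambda_k\,dG_k$ is a nonzero multiple of $dt$, and $\delta_j\ne0$ for $j\in K_+$. The form $\mathcal H$ is a nonzero multiple of $D_y^2L$ on $\mathcal T=\ker D_yG_K$. If $y'$ lies in its kernel, then $D^2_yL\,y'=\sum_{k\in K\setminus\{0\}}\lambda'_k\nabla_yG_k$ for some $\lambda'$. The $z$-part of this equation is $\lambda'=2z'/(1-t)$. Therefore $(y',0)$ lies in the kernel of the Jacobian of (10), and $y'=0$.

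It remains to obtain $\mathcal H^{-1}(dF,dF)\ne0$; we argue as in [10, Claim 3]. The system (10) does not involve $f$ and has countably many solutions. On $\mathcal T$ we can use the coordinates $x'$ and $(z'_k)_{k\notin K}$, and in them $\mathcal H$ is block diagonal. Adding $b^Tx$ to $f$ adds $tb$ to the first block of $dF|_{\mathcal T}$. So $\mathcal H^{-1}(dF,dF)$ is a polynomial in $b$ with nonsingular quadratic part, and it vanishes only on a null set. The set of exceptional $\omega$ is the projection of a locally closed set, hence measurable. Fubini's theorem finishes the proof. $\Box$

To a point of Type 2 or 3 we attach a vector $\nu=(x',z',\lambda',\mu')$. For Type 3 it spans $\ker M_K$. For Type 2 it solves $M_K\nu=e_j$, where $e_j$ is the unit vector of the vanishing multiplier.

**Lemma 1**

*For almost all $\omega$, every point of Type 2 or 3 with $0<t<1$ has $x\ne0$ and $x'\ne0$.*

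*Proof:* Step 1 gives $x\neq0$, and (9) gives $x'\ne0$ for Type 3. Suppose that $x'=0$ at a point of Type 2. By (6), $\mu\ne-1$. Let $M^*$ be $M_K$ without its $x$-rows and $x$-columns. This matrix does not depend on the data, and $M^*(z',\lambda'_K)=e_j$.

The vectors $\nabla_zG_k$, $k\in K$, are independent. Indeed, a nontrivial relation between them must be a multiple of
$$\nabla_zG_0+\sum_{k\in K\setminus\{0\}}\frac{2z_k}{1-t}\nabla_zG_k=0 .$$
The coefficient with index $j$ is nonzero, because $z_j=a_j/(1+\mu)$ if $j\in J$. This contradicts the third component of (7), by which $z'$ is orthogonal to all these vectors except $\nabla_zG_j$.

Since the $z$-block $2(1+\mu)\mathrm{Id}$ is definite, $M^*$ is nonsingular. Thus $(z',\lambda'_K)=(M^*)^{-1}e_j$ is a smooth function on an open subset of $X$. The first component of (7) gives
$$tDc(x)^T\lambda'=2\mu'x.\tag{11}$$
If $\lambda'=0$, then $\mu'=0$ and $z'=0$, which is impossible.

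On the open set where $M^*$ is nonsingular and $\lambda'\ne0$, adjoin (11) to (8) with $K_0=\{j\}$. The linear part of $\dot c$ changes (11) arbitrarily, while its constant part and $\dot f$ keep (8) fixed. We obtain $2n+q+2>\dim X$ independent equations. For almost all $\omega$ they have no solution. $\Box$

**Proof of Claim 2:**

Consider a tie $(x,z^1,t)$, $(x,z^2,t)$ with multipliers $(\alpha_i,\lambda^i,\mu_i)$. Put
$$b=-\frac{t\,c(x)}{1-t},\quad R=p-\|x\|^2,\quad K_i=I\cup\{j\in J\mid\lambda^i_j\ne0\},\quad J_i=J\setminus K_i .$$
The multipliers are normalized, they satisfy $(\alpha_i,\lambda^i)\ne0$ and $\nabla_zL=0$, and
$$z^i_{K_i}=b_{K_i},\qquad\mu_i(R-\|z^i\|^2)=0,\qquad z^1\ne z^2,\qquad\|z^1-a\|=\|z^2-a\| .$$

Fix $K_1,K_2$ and regard $b$ as a free variable. Let $\mathcal A$ be the set of all tuples $(x,t,b,(z^i,\alpha_i,\lambda^i,\mu_i)_{i=1,2})$ with $0<t<1$ that have these properties. It is semialgebraic and does not depend on the data. We show that $\dim\mathcal A\le n+q$.

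If $J_i\ne\emptyset$, then (5) gives $z^i_{J_i}=\kappa_ia_{J_i}$ with $\kappa_i=\alpha_i/(\alpha_i+\mu_i)$. The number $\kappa_i$ determines $(\alpha_i,\mu_i)$, and
$$\kappa_i=1\qquad\text{or}\qquad\kappa_i^2\|a_{J_i}\|^2=R-\|b_{K_i}\|^2.\tag{12}$$

(i) *$K_1\ne K_2$.* Otherwise $J_1=J_2\ne\emptyset$, $\kappa_1\ne\kappa_2$ and $\kappa_1+\kappa_2=2$. Then neither $\kappa_i$ equals 1, and (12) gives $\kappa_1=-\kappa_2$, a contradiction.

(ii) *If $J_i=\emptyset$, then $\mu_i=0$.* Suppose that $J_1=\emptyset$ and $\mu_1\ne0$. Then $z^1=b$ and $R=\|b\|^2$, and the vectors $b_{J_2}$ and $\kappa_2a_{J_2}$ have the same distance from $a_{J_2}$. If $\kappa_2=1$, they are equal. Otherwise they have the same norm by (12), and hence the same inner product with $a_{J_2}$. Equality in the Cauchy–Schwarz inequality again shows that they are equal. So $z^2=b=z^1$, a contradiction.

By (12), (ii) and (5), only finitely many points of $\mathcal A$ lie over each $(x,t,b)$.

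By (i) we may assume that there is an index $k\in K_1\setminus K_2$. Fix $x$, $t$ and all components of $b$ except $b_k$. Then $\|z^2-a\|^2$ has at most three possible values. On the other hand, $\|z^1-a\|^2$ equals either $\|b_{K_1}-a_{K_1}\|^2$ or, when $J_1\ne\emptyset$,
$$R+\|a\|^2-2a_{K_1}^Tb_{K_1}\pm2\|a_{J_1}\|\sqrt{R-\|b_{K_1}\|^2}.$$
Each of these functions is strictly convex or strictly concave in $b_k$. So only finitely many $b_k$ are possible. Thus $\mathcal A$ projects to $\mathbb R^{n+q}$ with finite fibres. By [2], it is a finite union of manifolds of dimension at most $n+q$.

An actual tie also satisfies $tc(x)+(1-t)b=0$ and the two equations $\nabla_xL=0$. The vectors $(\alpha_i,\lambda^i)$ are linearly independent, since they are nonzero and $\lambda^1_k\ne0=\lambda^2_k$. By (4), affine $\dot f$ and $\dot c$ therefore change these $q+2n$ equations arbitrarily. As $q+2n>n+q$, Sard's theorem proves the claim. $\Box$

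**Proof of Claim 3:**

We consider only those $\omega$ for which Claims 1 and 2 and Lemma 1 hold. A *configuration* consists of such an $\omega$ and some g.c. points with their multipliers. The configurations with prescribed types, active sets and vanishing multipliers form a subset of a Euclidean space. By the Lindelöf property, it suffices to show that near each forbidden configuration the corresponding $\omega$ lie in a null set.

*Sensitivity formulas.* By the implicit function theorem, a point of Type 1 continues uniquely as a $C^1$ function of $(t,\omega)$; let $\gamma(t,\omega)$ be its value. A degenerate point continues uniquely as a $C^1$ function of $\omega$, by the regular systems in the proof of Claim 1; let $t_*(\omega)$ be its parameter value. Put $\ell=\dot f-\lambda^T\dot c$. Then
$$\begin{aligned}
&\text{Type 1:}&&\dot\gamma=t\,\ell(x),\\
&\text{Types 2, 3:}&&\dot t_*=\beta\,\big(D\ell(x)x'-\lambda'^T\dot c(x)\big),\\
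&\text{Type 4:}&&\dot t_*=\beta\,\lambda^T\dot c(x),
\end{aligned}\tag{13}$$
where $\beta\ne0$ does not depend on the direction.

The first formula holds because $\gamma$ is a stationary value of $L$. For the same reason, the value of a point of Type 2 or 3 has the derivative $t\ell(x)+L_t\dot t_*$.

For the second formula, differentiate $\Psi:=\nabla_{(y,\lambda_K)}L=0$ and multiply by $\nu^T$. The term $\nu^TM_K(\dot y,\dot\lambda_K)$ vanishes; for Type 2 it equals $\dot\lambda_j=0$. What remains is
$$\nu^T\Psi_t\,\dot t_*+t\big(D\ell(x)x'-\lambda'^T\dot c(x)\big)=0 .$$
For Type 3 we have $\nu^T\Psi_t\ne0$, because $(M_K,\Psi_t)$ has full rank. For Type 2 we have $\nu^T\Psi_t=-d\lambda_j/dt\ne0$, the derivative being taken along $\Psi=0$ with $\omega$ fixed.

The third formula follows by differentiating $G_K=0$ and combining the equations with the multipliers. Note also that a point of Type 4 does not move if $\dot c=0$.

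We shall use one more fact:
$$\text{two g.c. points satisfying LICQ with the same }t,\ \lambda\text{ and }x\ne0\text{ coincide.}\tag{14}$$
Indeed, (4) determines $\mu$. If $\mu\ne-1$, then (5) determines $z$. If $\mu=-1$, then $G_1,\dots,G_q$ are all active by (6), and again $z$ is determined.

*Two events.* If there are two events at one $t$, then one of the following four configurations occurs. We denote its points by $\zeta^i$ and their components by $x^i,\lambda^i$.

(a) *Two degenerate points $\zeta^1\ne\zeta^2$.* We find a direction in which exactly one of $\dot t_*^1,\dot t_*^2$ is nonzero. Then $\{t^1_*=t_*^2\}$ is locally a hypersurface of $\Omega$.

Let both points be of Type 4. The functionals $(\lambda^i)^T\dot c(x^i)$ are independent unless $x^1=x^2$ and $\lambda^1,\lambda^2$ are parallel. In that case the vectors $z^i=(1-t)\lambda^i/2$ have the same support. This support consists of active indices, so $z^1=z^2$, a contradiction.

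Now let $\zeta^1$ be of Type 2 or 3, with its vector $x'\ne0$.

- If $\zeta^2$ is of Type 4, take $\dot c=0$ and $\dot f(x)=x'^Tx$.
- If $\zeta^2$ is of Type 2 or 3 and $x^1\ne x^2$, take $\dot c=0$ and $\dot f(x)=\|x-x^2\|^2\,x'^T(x-x^1)$.
- If $\zeta^2$ is of Type 2 or 3 and $x^1=x^2$, then $\lambda^1\ne\lambda^2$ by Lemma 1 and (14). Take $\dot c(x)=(\lambda^2-\lambda^1)\,x'^T(x-x^1)$ and $\dot f=(\lambda^2)^T\dot c$.

In each case (13) gives $\dot t^1_*\ne0=\dot t_*^2$.

(b) *A tie between a degenerate point $\zeta^1$ and a point $\zeta^2$ of Type 1.* By Claim 2, $x^1\ne x^2$. Take $\dot c=0$ and $\dot f(x)=\|x-x^1\|^2$. The parameter value and the objective value of $\zeta^1$ have derivative zero, while $\dot\gamma_2\ne0$. So the tie persists only on a hypersurface.

(c) *A tie between points $\zeta^1,\zeta^2$ of Type 1, and a degenerate point $\zeta^3$.* Take $\dot c=0$ and
$$\dot f(x)=\big((x^1-x^2)^T(x-x^3)\big)^3 .$$
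Then $\dot t_*^3=0$, and $\dot f(x^1)\ne\dot f(x^2)$ because $x^1\neq x^2$. So the function $(\gamma_1-\gamma_2)(t_*^3(\omega),\omega)$ has a nonzero derivative.

(d) *Two different ties $\{\zeta^1,\zeta^2\}$, $\{\zeta^3,\zeta^4\}$ between points of Type 1, possibly with a common point.* By Claim 2, both $E_1=\gamma_1-\gamma_2$ and $E_2=\gamma_3-\gamma_4$ have nonzero derivatives with respect to $\omega$. We find a direction with $\dot E_1\ne0=\dot E_2$. Then $\{E_1=E_2=0\}$ has codimension two in $(t,\omega)$-space, and its projection to $\Omega$ is a null set.

If $\{x^1,x^2\}\ne\{x^3,x^4\}$, we may assume that $x^1\notin\{x^2,x^3,x^4\}$. Take $\dot c=0$ and
$$\dot f(x)=\prod_{i=2}^4(x^1-x^i)^T(x-x^i).$$

Otherwise we may assume that $x^1=x^3$ and $x^2=x^4$. Suppose that also $\lambda^1=\lambda^3$ and $\lambda^2=\lambda^4$. One of $x^1,x^2$ is nonzero, say $x^2$. Then $\zeta^2=\zeta^4$ by (14). So $\zeta^1$ and $\zeta^3$ have the same value, and they coincide by Claim 2. This is impossible, since the ties are different.

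Hence we may assume that $\lambda^1\ne\lambda^3$. Take an affine $\dot c$ with $\dot c(x^1)=\lambda^3-\lambda^1$ and $\dot c(x^2)=0$, and put $\dot f=(\lambda^3)^T\dot c$. Then $\dot E_1=t\|\lambda^3-\lambda^1\|^2$ and $\dot E_2=0$.

*One event.* For a tie between points of Type 1, the function $E=\gamma_1-\gamma_2$ has a nonzero derivative with respect to $\omega$. By Sard's theorem, for almost all $\omega$ the zeros of $E(\cdot,\omega)$ are simple and differ from $t_0,t_1$. For a degenerate point, $t_*$ has a nonzero derivative by (13) and Lemma 1. So $t_*\in\{t_0,t_1\}$ only on a null set. $\Box$

The next two lemmas complete the proof of Proposition 1.

**Lemma 2**

*There is no event at $t=0$ if and only if (A) holds. If $x^0\neq0$, all g.c. points at $t=0$ are of Type 1.*

*Proof:* At $t=0$ we have $F=\|y-y^0\|^2$ and $G_k=z_k$ for $k\ge1$, and LICQ holds everywhere. If $x^0=0$, all points $(x,0)$ with $\|x\|^2=p$ are g.c. points with the same value.

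Let $x^0\ne0$. For $K\subset J$, let $y^K$ be the projection of $y^0$ onto $\{z_{I\cup K}=0\}$. Its norm is $\varrho_K\in(0,\sqrt p)$. The candidates with active indices $K$ in $J$ are $y^K$ and $\pm\sqrt p\,y^K/\varrho_K$. The minus sign gives a feasible point only for $K=J$.

At these points $\lambda_j=-2a_j\ne0$ for $j\in K$. On the sphere, $1+\mu=\pm\varrho_K/\sqrt p\notin\{0,1\}$. Since $D_y^2L=2(1+\mu)\mathrm{Id}$, all the points are of Type 1. Up to the constant $\|a_I\|^2$, their values are the numbers in (A) and the larger number $\|a_J\|^2+(\sqrt p+\varrho_J)^2$. $\Box$

**Lemma 3**

*If (B) holds, then for almost all $\omega$ there is no event at $t=1$.*

*Proof:* Suppose that LICQ fails at a feasible point. Then there are $K\subset\{1,\dots,q\}$, a unit vector $\lambda$ supported in $K$ and a number $\mu$ with
$$c_K(x)=0,\qquad Dc(x)^T\lambda=2\mu x,$$
where $\mu=0$ or $\|x\|^2=p$. In both cases $(x,\lambda,\mu)$ lies in a manifold of dimension $n+|K|-1$, while $\dot c$ changes the $n+|K|$ equations arbitrarily. So, for almost all $\omega$, LICQ holds at all feasible points. If $m>n$, this means that there are none.

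Otherwise $q=0$ or $a\ne0$. Equation (5) becomes $(1+\mu)z=a$. It defines a manifold of dimension $n+q+1$ with coordinates $(x,\lambda,\mu)$, on which $\mu\ne-1$ unless $q=0$. The transversality argument of Step 1 applies to this manifold; the case $G_0=0$, $x=0$, $\mu=0$ does not arise, by (2). The dimension has dropped by one, so now $d\ge1$ is excluded. Hence all g.c. points are of Type 1.

Ties with $x^1\ne x^2$ occur only for a null set of $\omega$, by the first formula in (13). In a tie with $x^1=x^2$ we would have $z^i=\kappa_ia$, where $\kappa_i=1$ or $\kappa_i^2\|a\|^2=p-\|x^1\|^2$. This is excluded as in (i) of the proof of Claim 2. $\Box$

**Proof of Claim 4:**

We begin with a local statement.

**(L)** *A point $\bar\zeta$ of Type 1–4 has a neighbourhood $U$ with the following properties for all problems that are $C^3$-close to $Q$ near $\bar\zeta$. The set $U$ contains no tie. It contains at most two g.c. points for each $t$, and at most one if $\bar\zeta$ is of Type 1. It contains at most one degenerate point, and such a point has the type of $\bar\zeta$.*

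We use the same functions $\xi$ for all these problems. The coordinates and the reduced functions below then depend continuously on the problem in $C^3$. Nonzero multipliers stay nonzero. So, under LICQ, nearby g.c. points have the active set $K$, or $K\setminus\{j\}$ for Type 2. For Type 1, (L) follows from the implicit function theorem.

*Type 2.* Put $\sigma=u_j$, set the other $u_k$ to zero, and eliminate $\xi$ by $F_\xi=0$. We obtain a function $\tilde F(\sigma,t)$ with $\tilde F_{\sigma\sigma}\ne0\ne\tilde F_{\sigma t}$. The g.c. points are given by $\sigma=0$, or by $\tilde F_\sigma=0$ and $\sigma\ge0$. Only the common point of these curves is degenerate, and it is of Type 2. There is no tie, since $\tilde F$ is strictly convex or strictly concave in $\sigma$.

*Type 3.* Set $u=0$, let $\sigma$ be the coordinate along $e$, and eliminate the other components of $\xi$ by their stationarity equations. Now $\tilde F_{\sigma t}\ne0\ne\tilde F_{\sigma\sigma\sigma}$. The g.c. points are the zeros of $\tilde F_\sigma$. Only the one with $\tilde F_{\sigma\sigma}=0$ is degenerate, and it is of Type 3. For fixed $t$ there are at most two zeros, and by Rolle's theorem a tie would produce a third.

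*Type 4.* A nearby point with active set $K'$ is a g.c. point if and only if $dt$ lies in the span of $dF$ and $dG_{K'}$. This means $K'=K$ and $t_\xi=0$. These points form a curve parametrized by $\eta=F$, so there is no tie. Along the curve, $d^2t/d\eta^2\ne0$. The point with $t_\eta=0$ is of Type 4. The others are of Type 1, because there $F_{u_j}=-t_{u_j}/t_\eta$ and $F_{\xi\xi}=-t_{\xi\xi}/t_\eta$. This proves (L).

Let $Q_i\to Q$ in $C^3(\mathbb B)$, with $Z(Q_i)\subset\mathbb B$. The g.c. points of the $Q_i$ accumulate only at g.c. points of $Q$. So (L) gives condition 1 for large $i$. By (L), every sequence of events of the $Q_i$ has a subsequence converging to an event of $Q$ of the same kind. In particular, the two points of a tie cannot merge.

Suppose that infinitely many $Q_i$ have two events at one parameter value. Along a subsequence both converge to the same event, since $Q$ is excellent. This contradicts the uniqueness statements in (L). Events at $t_0,t_1$ and ties with equal slopes would also pass to the limit. Hence $Q_i\in\mathcal E|_S$ for large $i$.

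Finally, the events of $Q$ form a compact set by the same argument. They are isolated by (L) and condition 3, so there are finitely many. $\Box$

**Proof of Claim 5:**

Regard $F$ and the $G_k$ as functions of $(y,t,\theta)$, and let $\mathcal Z$ be the compact set of feasible points over $S\times[0,1]$. We construct a smooth function $W(\eta,t,\theta)$ and a smooth vector field
$$V=\partial_\theta+T(t,\theta)\,\partial_t+Y(y,t,\theta)\,\partial_y$$
such that $T=0$ for $t\in\{t_0,t_1\}$ and, near $\mathcal Z$,
$$VF-W(F,t,\theta)\in\langle G_I\rangle,\qquad VG_k\in\langle G_k,G_I\rangle\quad(0\le k\le q).\tag{15}$$
Brackets denote ideals of smooth functions. We first work near a fixed $(\bar t,\bar\theta)$.

Near each g.c. point over $(\bar t,\bar\theta)$ we define one or two smooth surfaces in $(y,t,\theta)$-space, called *sheets*:

- for Types 1, 2 and 3, the surface $\{u=0,\ F_\xi=0\}$;
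- for Type 2, also the surface $\{u_{K\setminus\{j\}}=0,\ F_\xi=0,\ F_{u_j}=0\}$;
- for Type 4, the surface $\{u=0,\ t_\xi=0\}$.

*Step 1: the functions $T$ and $W$.* We choose them so that each sheet carries a tangent field $V_0$ with
$$V_0\theta=1,\qquad V_0t=T,\qquad V_0F=W(F,t,\theta).\tag{16}$$

If there is no event at $(\bar t,\bar\theta)$, put $T=0$. Otherwise there is exactly one. It continues along a smooth curve $t=t_*(\theta)$, and we put $T=t_*'(\theta)$. Let $\mathcal D=\partial_\theta+T\partial_t$.

By (L) there are finitely many critical values at $(\bar t,\bar\theta)$. We define $W$ for $\eta$ near each of them and extend it by cut-off functions in $\eta$. If the value belongs to a single point of Type 1, its sheet is a graph over $(t,\theta)$ on which $F=\gamma(t,\theta)$. We take $V_0=\mathcal D$ and $W=\mathcal D\gamma$.

For the value belonging to the event, we find smooth functions $A,B$ of $(t,\theta)$ with $B\ne0$, as follows.

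- *Tie.* The two sheets are graphs over $(t,\theta)$. Since the slopes differ, their values are $A$ and $A+(t-t_*)B$. Take $V_0=\mathcal D$.
- *Type 2.* The sheets are the graphs $\sigma=0$ and $\sigma=\hat\sigma(t,\theta)$, where $\tilde F_\sigma(\hat\sigma,t,\theta)=0$. The function $\hat\sigma$ has a simple zero at $t=t_*$. By Taylor's formula at $\hat\sigma$, the values are $A$ and $A+(t-t_*)^2B$. Take $V_0=\mathcal D$.
- *Types 3 and 4.* By the Morse lemma with parameters, the sheet has coordinates $(\rho,\theta)$ with $t=t_*(\theta)\pm\rho^2$. For Type 4, $\partial_\rho F\ne0$. For Type 3, $\partial_\rho F=\pm2\rho\tilde F_t$, and $\partial_\rho\tilde F_t=\tilde F_{\sigma t}\sigma_\rho\ne0$ at $\rho=0$. Split $F$ into its even and odd parts in $\rho$. A smooth function that is even in $\rho$ is a smooth function of $(\rho^2,\theta)$ [18]. Hence $F=A+\rho B$ for Type 4, and $F=A+\rho^3B$ for Type 3. Take $V_0=\partial_\theta$ in these coordinates.

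In every case $V_0$ projects to $\mathcal D$ and annihilates $(F-A)/B$. So (16) holds with
$$W=\mathcal DA+(\eta-A)\,\frac{\mathcal DB}{B}.$$

*Step 2: local lifting.* Take a point of $\mathcal Z$ over $(\bar t,\bar\theta)$ that satisfies LICQ. In the coordinates $(\xi,u,t,\theta)$ put
$$\Delta=W(F,t,\theta)-F_\theta-TF_t .$$
On each sheet, $dF$ restricts to $F_t\,dt+F_\theta\,d\theta$. So $\Delta$ vanishes there by (16). It follows that
$$\Delta\equiv\sum_l g_lF_{\xi_l}+\sum_{k\in K_+}h_ku_kF_{u_k}\pmod{\langle u_I\rangle}$$
with smooth $g_l,h_k$, for the following reasons.

- At a point that is not a g.c. point, $F_\xi\ne0$.
- For Types 1 and 3, the functions $(F_\xi,u)$ have independent differentials and $F_{u_k}\ne0$ for $k\in K_+$. So Hadamard's lemma applies.
- For Type 2, the functions $(F_\xi,u,F_{u_j})$ have independent differentials. A function vanishing on both sheets therefore lies in $\langle F_\xi,u_{K\setminus\{j\}},u_jF_{u_j}\rangle$.

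The field
$$V=\partial_\theta+T\partial_t+\sum_l g_l\partial_{\xi_l}+\sum_{k\in K_+}h_ku_k\partial_{u_k}$$
satisfies (15) near the point.

At a point of Type 4 we exchange the roles of $F$ and $t$. In the coordinates $(\xi,u,\eta,\theta)$, the function $T-t_\theta-Wt_\eta$ vanishes on the sheet by (16). Since $dt\ne0$, there is an index $i\in K$ with $t_{u_i}\ne0$. Hadamard's lemma gives
$$T-t_\theta-Wt_\eta=\sum_l g_lt_{\xi_l}+\sum_{k\in K_+}h_ku_kt_{u_k}+h\,t_{u_i},\qquad h\in\langle u_I\rangle .$$
Then
$$V=\partial_\theta+W\partial_\eta+\sum_l g_l\partial_{\xi_l}+\sum_{k\in K_+}h_ku_k\partial_{u_k}+h\,\partial_{u_i}$$
satisfies $Vt=T$ and (15).

*Step 3: gluing and integration.* For fixed $T$ and $W$, condition (15) is preserved under convex combinations of the fields $Y$. A partition of unity in $y$ on the compact fibre of $\mathcal Z$ therefore gives a solution over a neighbourhood of $(\bar t,\bar\theta)$. If there is an event at $(\bar t,\bar\theta)$, we take this neighbourhood disjoint from $\{t_0,t_1\}\times[0,1]$.

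Condition (15) is also preserved under convex combinations of triples $(T,W,Y)$ with coefficients depending on $(t,\theta)$. A second partition of unity gives a global solution. It has compactly supported $Y$ and $W$, and $T=0$ at $t_0$ and $t_1$.

Integrate $V$ and $\bar V=\partial_\theta+T\partial_t+W\partial_\eta$ from $\theta=0$ to $\theta=1$. This gives diffeomorphisms $\chi$ and $(\psi,\tau)$ of the form required in Definition 3.

Along a trajectory of $V$ near $\mathcal Z$, the vector $G_I$ solves a homogeneous linear differential equation, by (15). If $G_I=0$, then each inequality function solves a scalar homogeneous linear equation, and $(F,t,\theta)$ is a trajectory of $\bar V$. Hence $\mathcal Z$ is invariant in both directions of the flow. The fundamental solutions of these linear equations provide $\Lambda$ and the $\Lambda_j>0$, and $F'\circ\chi=\psi(F,t)$ holds on $\{G_I=0\}$ near $Z(Q)$. $\Box$

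## 4 Examples.

The first two examples show that the degrees in Proposition 1 cannot be lowered in general. In both we take $S=[0,1]$, $n=s=1$, $m=0$, $p=9$ and $x^0=a=1$. Conditions (2), (A) and (B) hold.

**Example 1.** *Quadratic perturbations of the objective, as used in [10, 17], do not suffice.* Let $c$ be close to the constant 10, and let
$$f(x)=\cos\pi x-x^2+2x+b_0+b_1x+b_2x^2 .$$
At $t=2/(4+b_1)$ the function $F$ is even in $x$. For $b=0$ it equals $\frac12(1+\cos\pi x)+(z-1)^2$. It then has the nondegenerate critical points $(\pm1,1)$ and $(\pm2,1)$, at which no constraint is active. For all small $b$ these points persist as two symmetric pairs. So there are two ties at one parameter value, and the embedding is not stable.

**Example 2.** *Constant perturbations of the constraints do not suffice, whatever the objective.* Let $c(x)=2+b+\cos\pi x$ with $b$ small. The even function $(9-x^2)/c(x)^2$ vanishes at $\pm3$ and is larger at 1 than at 0. So it attains its maximum $\vartheta^2$, $\vartheta>0$, on $[-3,3]$ at points $\pm x_*$ with $0<x_*<3$. At these points $x+\vartheta^2cc'=0$.

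Put $t=\vartheta/(1+\vartheta)$ and $z=-\vartheta c(x_*)$. At $(\pm x_*,z)$ both constraints are active, and both gradients are multiples of $(\vartheta c',1)$. Thus there are two degenerate points at one parameter value.

**Example 3.** *Condition (B) is necessary.* Let $a=0$, hence $s=0$, and let $1\le m\le n$. Take any data close to $f(x)=2\|x\|^2$ and $c(x)=(x_1,\dots,x_m)$. Then $f-\|x\|^2$ has a critical point $x$ near 0 on $\{c=0\}$. At $t=1$, every $(x,z)$ with $\|z\|^2=p-\|x\|^2$ is a g.c. point with $\mu=-1$, and all these points have the same value.

For $m\ge2$ they form a continuum, so by (L) even JJT-regularity fails on an open set of data. The assumption $a\neq0$, used in the proof in [10], is therefore essential there. For programs with equality constraints only, the defect is removed by choosing $a_I\ne0$.

**Example 4.** *Smooth stability is not generic for arbitrary numbers of constraints.* Consider
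$$\min\{y_1+\kappa y_2\mid y_1\ge0,\ y_2\ge0,\ t-\tfrac12-y_1-y_2\ge0\},\qquad\kappa>1 .$$
At the point of Type 5 at $t=\frac12$, three branches start with slopes $0$, $1$ and $\kappa$. An equivalence changes the three slopes by a common affine map, so the ratio $\kappa$ of their differences is an invariant. This invariant is defined for all nearby problems, and an arbitrarily small change of the objective alters it. So no nearby problem is stable. Theorem 1 thus depends on the fact that the penalty embedding has no more constraints than variables.
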